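# Indirect Rate-Distortion Function of a Binary Markov Source at Low Distortion and Below a Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary Markov source with positive transition probabilities is observed through a binary symmetric channel. It must be reproduced under Hamming distortion from a compressed version of the observations. We determine the indirect rate-distortion function on an interval starting at the minimal distortion, whenever the observation itself is the best estimate of the source with a uniform margin. For a symmetric chain with flip probability $q\le 1/2$ and crossover probability $p<1/2$, this condition is $p(1-p)<q^2/(1-q)^2$. The solution is given by the entropy rate of the observations and one analytic function, which is an exponentially convergent limit computed from linear systems. For the symmetric chain, the interval exhausts Gray's range as $p\to0$, and the whole range of distortions as $q\to1/2$. The method also applies to finite-range Gibbs fields at any temperature, for weak noise and low distortion. Finally, we extend the upper bound of Kipnis, Rini and Goldsmith from i.i.d. sources to all binary sources.

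## I. INTRODUCTION

In indirect source coding the encoder must describe a source that it sees only through noise [1, Sec. 3.5]. The least rate needed for a given distortion is the indirect rate-distortion function (iRDF). It is the relevant limit when, for example, a central unit compresses readings that reach it from a sensor over a noisy link. Such readings usually have memory.

An indirect problem can be rewritten as a direct one by averaging the distortion over the posterior law of the source [2], [3]. For an i.i.d. source this gives a single-letter problem. For a Markov source it does not. The observations form a hidden Markov process, and the cost of changing one reproduction symbol depends on the entire observed sequence.

This second effect is the main obstacle. Gray's solution for a noiselessly observed Markov source [5] inverts the matrix $e^{-\lambda d(y,u)}$, which for Hamming distortion is a Kronecker power of a $2\times2$ matrix. Observation noise destroys the product structure. We show that the matrix can still be factored, into noncommuting terms that are nearly local, and that this is enough to invert it.

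**Related Work:** Dobrushin and Tsybakov [2] solved the stationary Gaussian case. Kipnis, Rini and Goldsmith [4] solved the case of an i.i.d. Bernoulli($\alpha$) source observed through a binary symmetric channel (BSC), which is nontrivial for $p<\alpha\le1/2$. They imposed equality in Gallager's conditions, solved a $2\times2$ linear system, and checked that the resulting reproduction law is positive. We follow that plan at all blocklengths at once.

Without noise, Gray [5], [6] showed that the Shannon lower bound is tight at low distortion for positive Markov sources. Hajek and Berger [7] did the same for Markov random fields, and Newman [8] related this property to zeros of partition functions. Bounds beyond Gray's range appear in [9], [10]. Distortion measures with memory are studied in [11], [12]. We know of no earlier exact evaluation of the iRDF of a binary Markov source with memory observed through a BSC.

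The noise threshold that appears below is known from filtering theory [13]. Our factorization adapts the cluster estimates of Kotecký and Preiss [14] and Dobrushin's induction [15] to operator-valued weights.

**Contributions:** Consider a Markov source of any finite order with positive transition probabilities, and suppose that the margin $\mu$ defined in (6) is positive. Theorem 3 gives $D_0>p$ such that

$$
R_{X|Y}(D)=H(Y)-G(\lambda^\star)-\lambda^\star(D-p),\qquad p<D<D_0, \tag{1}
$$

where $H(Y)$ is the entropy rate of the observations and $\lambda^\star$ solves $G'(\lambda^\star)=p-D$. Like $H(Y)$, the function $G$ is not given in closed form. It is an exponentially convergent limit, and for large $\lambda$ it is the sum of a geometrically convergent series (Corollary 4).

For the symmetric chain, Theorem 5 shows that (1) covers nearly all of the known range near the two solved cases $p=0$ and $q=1/2$. Theorem 6 treats Gibbs fields with weak noise at low distortion. Theorem 7 is an upper bound valid for every binary source and every $p\in(0,1/2)$.

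Section II states the problem, Section III presents the results, and Section IV concludes. The longer proofs are in the appendices.

## II. PROBLEM STATEMENT

Symbols take the values $\pm1$, logarithms are natural, and $d$ is the Hamming distance. The encoder observes $Y_t=X_tZ_t$, where the $Z_t$ are i.i.d., independent of $X$, and $\mathbb P(Z_t=-1)=p\in(0,1/2)$. We write $\rho=1-2p$ and $p\star\Delta=p+\rho\Delta$. The word $\sigma_Sy$ is $y$ with the coordinates in $S$ flipped.

For a block of length $n$, define

$$
R_n(D)=\frac1n\min_{\mathbb E d(X^n,U^n)\le nD}I(Y^n;U^n),\qquad
F_n(\lambda)=\min\big[I(Y^n;U^n)+\lambda\,\mathbb E d(X^n,U^n)\big].
$$

Both minima are over Markov chains $X^n-Y^n-U^n$. For a stationary source, $nR_n$ and $F_n$ are subadditive. Hence $R_{X|Y}=\lim R_n$ and $F=\lim F_n/n$ exist and equal the corresponding infima. By convexity,

$$
R_{X|Y}(D)=\sup_{\lambda\ge0}\,[F(\lambda)-\lambda D],\qquad D>p. \tag{2}
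$$

Throughout, a *positive Markov source* is a stationary binary Markov chain of finite order whose transition probabilities are all positive. For such a source, $R_{X|Y}$ is the operational iRDF [1]–[3].

### A. Relevant results

We use the standard optimality conditions in the following form.

**Lemma 1** ([16, Sec. 9.4], [1, Sec. 2.5]). *Let $Y$ have a positive law $P$ on a finite set, let $\hat d$ be a finite distortion measure, and put $K(y,u)=e^{-\lambda\hat d(y,u)}$. Then*

$$
\min\big[I(Y;U)+\lambda\mathbb E\hat d(Y,U)\big]=\min_Q\,-\mathbb E\log (KQ)(Y),
$$

*where $Q$ ranges over probability vectors. Every optimal test channel has the form $Q(u)K(y,u)/(KQ)(y)$ with $Q$ a minimizer. A vector $Q$ is a minimizer if and only if $f=P/(KQ)$ satisfies $K^{\mathsf T}f\le\mathbf 1$, with equality on the support of $Q$. Every positive $f$ with $K^{\mathsf T}f\le \mathbf 1$ gives the lower bound $H(Y)+\mathbb E\log f(Y)$ on the minimum.*

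### B. Indirect RDF of a binary process with memory

For an interval $I$ containing $t$, let

$$
w_t^I(y)=1-2\,\mathbb P(X_t\ne y_t\mid Y_I=y_I).
$$

Conditioning on $Y^n$ gives

$$
\mathbb E d(X^n,U^n)=np+\mathbb E\sum_{t=1}^n w_t^{[1,n]}(Y)\,\mathbf 1\{U_t\ne Y_t\}.
$$

The relevant matrix is therefore

$$
K_n(y,u)=\prod_{t:\,u_t\ne y_t}e^{-\lambda w_t^{[1,n]}(y)}. \tag{3}
$$

Call the block *regular at $\lambda$* if $K_n$ is nonsingular and the solutions of

$$
K_n^{\mathsf T}f_n=\mathbf 1,\qquad K_nQ_n=P_{Y^n}/f_n \tag{4}
$$

are positive. In that case $\mathbf 1^{\mathsf T}Q_n=f_n^{\mathsf T}K_nQ_n=1$, and Lemma 1 gives

$$
F_n(\lambda)=H(Y^n)+\lambda np-G_n(\lambda),\qquad G_n(\lambda)\triangleq-\mathbb E\log f_n(Y^n). \tag{5}
$$

The task is to prove regularity on a range of $\lambda$ that does not shrink with $n$, and to control $G_n$ as $n$ grows.

## III. RESULTS

### A. Preliminaries

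Define the margin

$$
\mu=\inf_{I,\ t\in I,\ y}w_t^I(y). \tag{6}
$$

If $\mu>0$, the Bayes estimate of $X_t$ is $Y_t$ and the minimal distortion is $p$. For a Bernoulli($\alpha$) source with $\alpha\le1/2$, the condition $\mu>0$ is the condition $p<\alpha$ of [4].

**Proposition 2.**

1. *For the symmetric first-order chain with flip probability $q\in(0,1/2]$, the margin $\mu$ has the sign of $q/(1-q)-\sqrt{p(1-p)}$. In particular, $\mu>0$ for every $p$ if $q\ge1/3$.*
2. *Fix a positive Markov source. For all but countably many $p$ with $\mu<0$, and for each sufficiently large $n$, the block fails to be regular at all sufficiently large $\lambda$.*

Part 1 is the known threshold for symbol-by-symbol denoising [13]. We include its proof because the formulas are used later.

*Proof.* 1) Put $\theta=1-2q$. Let $m_L$ and $m_R$ be the means of $X_t$ given the observations in $I$ strictly to its left and to its right. Each is obtained by iterating

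$$
m\mapsto\theta\,\frac{m+\kappa y}{1+\kappa my} \tag{7}
$$

from $m=0$ along the observed symbols, with $\kappa=\rho$. Moreover,

$$
w_t^I=\tanh\big(\operatorname{artanh}\rho+y_t\operatorname{artanh}m_L+y_t\operatorname{artanh}m_R\big). \tag{8}
$$

The map (7) increases in $m$ and $y$. So the supremum of $|m_L|$ and of $|m_R|$ is approached along constant runs, and it is the nonnegative root $m_*$ of $\rho m^2+(1-\theta)m-\theta\rho$. Hence

$$
\mu=\tanh(\operatorname{artanh}\rho-2\operatorname{artanh}m_*). \tag{9}
$$

Write $\rho=2v/(1+v^2)$ with $0<v<1$. Then $\mu$ has the sign of the quadratic at $v$, which is the sign of $2q(1+v^2)-(1-q)(1-v^2)$. Finally, $(1-v^2)/(1+v^2)=2\sqrt{p(1-p)}$.

2) Each $w_t^I(y)$ is a rational function of $p$ equal to $1$ at $p=0$. Outside a countable set of $p$, none of them vanishes. Since $w^I_t$ is a conditional average of $w_t^{I'}$ for $I'\supset I$, every long block has a negative weight.

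Let $\varphi(y)=\operatorname{sign}\mathbb E[X^n|Y^n=y]$ and $k=\operatorname{artanh}\rho$. The function $L(v)=\log\mathbb E e^{k\langle X^n,v\rangle}$ is convex on $\mathbb R^n$, and $\nabla L(y)=k\,\mathbb E[X^n|Y^n=y]$. Thus $L(\varphi(y))\ge L(y)$ for all $y$, strictly for some $y$. Summing over $y$ shows that $\varphi$ is not a bijection.

Take $u$ outside the range of $\varphi$, and let $f$ correspond to a minimizer $Q$ as in Lemma 1. Then $f(y)K_n(y,\varphi(y))\le1$, while $K_n(y,u)/K_n(y,\varphi(y))\to0$ as $\lambda\to\infty$. For large $\lambda$ we get $(K_n^{\mathsf T}f)(u)<1$, so $Q(u)=0$. ∎

### B. Main Result

**Theorem 3.** *Let $X$ be a positive Markov source with $\mu>0$. There is $\lambda_0<\infty$ such that every block is regular at every $\lambda>\lambda_0$. The limit*

$$
G(\lambda)=\lim_{n\to\infty}\,[G_n(\lambda)-G_{n-1}(\lambda)] \tag{10}
$$

*is reached exponentially fast, uniformly in $\lambda>\lambda_0$. It is real-analytic and strictly convex, and $D_0\triangleq p-G'(\lambda_0+)$ exceeds $p$. For $p<D<D_0$ the iRDF is given by (1), where $\lambda^\star$ is the unique solution in $(\lambda_0,\infty)$ of*

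$$
G'(\lambda^\star)=p-D. \tag{11}
$$

*Proof.* Appendix A gives a general criterion for regularity. Appendix B verifies it and proves the convergence and analyticity in (10). It also shows that $G(\lambda)$ is positive for large $\lambda$ and tends to $0$.

By (5), $F(\lambda)=H(Y)+\lambda p-G(\lambda)$ for $\lambda>\lambda_0$. Since $F$ is concave, $G$ is convex. Being analytic and not affine, it is strictly convex, and $G'$ increases to $0$. Thus $D_0>p$, and (11) has exactly one solution. That solution is a stationary point of the concave function in (2), so it attains the supremum. ∎

For an i.i.d. source, $K_n$ is a Kronecker power and $G=G_1$. Then $G(\lambda)+\lambda(D-p)$ is the function $g$ of [4], and (1) is their formula. In general, accuracy $\epsilon$ in (10) requires $n=O(\log(1/\epsilon))$, so the linear systems have size polynomial in $1/\epsilon$.

The next statement makes the effect of memory explicit. Let $w_t=\lim_{I\uparrow\mathbb Z}w^I_t$ and $z_t=e^{-\lambda w_t}$.

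**Corollary 4.** *Under the assumptions of Theorem 3, for large $\lambda$ we have $G=\sum_{k\ge1}c_k$. Here $c_k$ is homogeneous of degree $k$ in the $z_t$, and $|c_k|\le(C\lambda e^{-\lambda\mu})^k$ for a constant $C$. The first terms are $c_1=\mathbb E z_0(\sigma_0Y)$ and*

$$
\begin{aligned}
c_2={}&\mathbb E\big[\tfrac12z_0(\sigma_0Y)^2-z_0(Y)z_0(\sigma_0Y)\big]\\
&+\sum_{t\ge1}\mathbb E\big[(z_0(\sigma_0\sigma_tY)-z_0(\sigma_0Y))\,(z_t(\sigma_0\sigma_tY)-z_t(\sigma_tY))\big].
\end{aligned}
$$

*Moreover, as $x\downarrow0$,*

$$
R_{X|Y}(p+x)=H(Y)-(1+o(1))\,\frac{x}{\mu}\log\frac1x. \tag{12}
$$

The average cost of flipping an observed symbol is $\mathbb Ew_0(Y)=\rho$. By (12), the exchange between rate and distortion near $D=p$ is governed instead by the smallest cost $\mu$. For the symmetric chain this is (9), the cost of removing an isolated symbol from a long run.

Gray's formula for the noiseless symmetric chain holds up to the critical distortion

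$$
D_c(q)=\tfrac12\Big(1-\sqrt{1-q^2/(1-q)^2}\Big).
$$

Note that $D_c(1/2)=1/2$.

**Theorem 5.** *Consider the symmetric chain. Let $q_0\in(0,1/2]$ and $p_0\in[0,1/2)$, with $p_0=0$ or $q_0=1/2$, and let $D_1<D_c(q_0)$. For all $(q,p)\in(0,1/2]\times(0,1/2)$ sufficiently close to $(q_0,p_0)$, Theorem 3 holds with $D_0>D_1$.*

*Proof.* See Appendix C. ∎

The definitions of Section II make sense with $[1,n]$ replaced by a finite set $\Lambda\subset\mathbb Z^\nu$, for any dimension $\nu$. The next result includes the Ising model at every temperature.

**Theorem 6.** *Let $X_\Lambda$ have law proportional to $\exp\sum_{A\subset\Lambda}\phi_A(x_A)$, where $\phi$ is a real, translation-invariant interaction of finite range. There are $p_0,\lambda_1,x_0>0$, depending only on $\phi$, with the following property. For $p\le p_0$, every finite $\Lambda$ is regular at every $\lambda\ge\lambda_1$, and*

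$$
R_\Lambda(D)=\frac{H(Y_\Lambda)}{|\Lambda|}-\min_{\lambda\ge\lambda_1}\Big[\frac{G_\Lambda(\lambda)}{|\Lambda|}+\lambda(D-p)\Big],\qquad p<D\le p+x_0 .
$$

*Proof.* See Appendix D. ∎

Our last result needs no assumption on the source. Let $R_{Y^n}(\Delta)$ be the direct Hamming RDF of $Y^n$, per symbol. It is the rate of an encoder that ignores the noise, as in compress-and-estimate coding [17].

**Theorem 7.** *For every law of $X^n$ and every $\Delta\in[0,1/2]$,*

$$
R_n(p\star\Delta)\le R_{Y^n}(\Delta). \tag{13}
$$

*If $\Delta>0$ and $R_{Y^n}(\Delta)>0$, equality holds if and only if $X^n$ is uniform.*

*Proof.* See Appendix E. ∎

Let $h_b$ be the binary entropy function. For a Bernoulli($\alpha$) source with $\alpha\le1/2$ and $\Delta\le p\star\alpha$, the right side of (13) is $h_b(p\star\alpha)-h_b(\Delta)$, the bound of [4]. For the symmetric chain, Gray [5] shows that $X^n$ is the output of a BSC with crossover probability $D_c(q)$. So $Y^n$ is the output of a BSC($\Delta$) for every $\Delta\le p\star D_c(q)$. On that range, and on both sides of the noise threshold,

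$$
R_{X|Y}(p\star\Delta)\le H(Y)-h_b(\Delta).
$$

## IV. CONCLUSIONS

The linear-system solution of the i.i.d. problem extends to positive Markov sources at low distortion when $\mu>0$. When $\mu<0$ it fails for long blocks and large $\lambda$, except possibly at countably many noise levels. The proof replaces the Kronecker structure used by Gray with a product of nearly local operators. We have not found the largest admissible $D_0$. For larger distortions, and for $\mu\le0$, we give only the upper bound (13).

## APPENDIX A: A CRITERION FOR REGULARITY

**Operators.** Order $\mathbb Z^\nu$ lexicographically. Let $\sigma_S$ act on functions by $(\sigma_S\psi)(y)=\psi(\sigma_Sy)$. An *operator on* a finite set $A$ is a sum $T=\sum_{S\subset A}\tau_S\sigma_S$, where each $\tau_S$ is a complex function of $y_A$. For a parameter $M\ge1$, put

$$
\|T\|=\sum_S M^{|S|}\max|\tau_S|.
$$

This norm is submultiplicative and invariant under transposition. Operators $T,T'$ on disjoint sets commute and satisfy $TT'\mathbf 1=(T\mathbf 1)(T'\mathbf 1)$.

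**Expansions.** An *expansion* is a family $T=(T_A)$ indexed by the finite sets, including $\emptyset$, where $T_A$ is an operator on $A$. For $a\ge0$, define

$$
(TT')_C=\sum_{A\cup B=C}T_AT'_B,\qquad \|T\|_a=\sum_Ae^{a|A|}\|T_A\|.
$$

The expansions of finite norm form a unital Banach algebra. Deleting the components not contained in a set $\Lambda$ is an algebra homomorphism. So is the evaluation $T\mapsto T^\Lambda=\sum_{A\subset\Lambda}T_A$.

**Gates.** A *gate* is an expansion $r$ with $r_A=0$ unless $0\in A$. Its translate by $t$ is $r_t$. A gate is *scalar* if its components are multiplication operators, and *one-sided* if $r_A=0$ unless $\max A=0$.

A *gate product* is a family $T_\Lambda=\prod_{t\in\Lambda}(1+r_t^\Lambda)$, indexed by finite $\Lambda$, with the factors taken in increasing, decreasing or normal order. Normal order means that the product is expanded and all functions are moved, unchanged, to the left of all flips. We also allow the product of two increasing or decreasing gate products.

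**Lemma 8.** *Let $0<h\le1$ and $a\ge0$. Let $T_\Lambda$ be a gate product whose gates have norms $\|\cdot\|_{a+3h}$ summing to $\varepsilon\le h^2/2$. There are one-sided gates $r'$ and $g$, with $g$ scalar and $\|r'\|_a,\|g\|_a\le\varepsilon/h$, such that for every finite $\Lambda$*

$$
T_\Lambda=\prod_{t\in\Lambda}\big(1+(r'_t)^\Lambda\big)\quad\text{in increasing order},\qquad
T_\Lambda\mathbf 1=\prod_{t\in\Lambda}(1+g_t^\Lambda).
$$

*If the given gates are real, or have components only on intervals of $\mathbb Z$, the same holds for $r'$ and $g$.*

*Proof.* Put $\eta=\varepsilon/h$, so that $\eta\le h/2\le1-e^{-h}$.

*Step 1: grouping.* Call a component of a translated gate a *piece*. Piece $i$ acts on a set $A_i$. Let $v_i$ be its norm multiplied by $e^{(a+h)|A_i|}$. Exactly $|A|$ translates of a set $A$ contain a given site $s$, and $|A|\le e^{h|A|}/h$. Hence

$$
\sum_{i:\,s\in A_i}v_ie^{h|A_i|}\le\eta. \tag{14}
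$$

Expand $T_\Lambda$. Each term selects at most one piece from each factor. Split the selected pieces into connected components, where two pieces are adjacent if their sets meet. Pieces from the same factor are adjacent, so the selection rule constrains each component separately. Different components act on disjoint sets, so the term factors over components in each of the allowed orders. Therefore

$$
T_\Lambda=Z_\Lambda\triangleq\sum_{\{C_1,\dots,C_m\}}k_{C_1}\cdots k_{C_m}. \tag{15}
$$

The sum is over families of disjoint nonempty subsets of $\Lambda$. The operator $k_C$ is the sum of the connected terms with union $C$. It does not depend on $\Lambda$ and is translation covariant.

Let $B_m(i)$ be the sum of $\prod v_j$ over connected sets of at most $m$ pieces that contain $i$. Removing $i$ leaves components, each containing a neighbor of $i$. By induction on $m$ and (14),

$$
B_{m+1}(i)\le v_i\prod_{j\sim i}(1+B_m(j))\le v_ie^{\eta|A_i|}\le v_ie^{h|A_i|}.
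$$

Using (14) again gives

$$
\sum_{C\ni s}e^{(a+h)|C|}\|k_C\|\le\eta. \tag{16}
$$

*Step 2: factoring.* Regard $Z_V$ as an expansion by placing each term of (15) on $C_1\cup\dots\cup C_m$. We claim that $Z_V$ is invertible and that, for $t\notin V$,

$$
Z_V^{-1}Z_{V\cup\{t\}}=1+\pi_{V,t},\qquad\|\pi_{V,t}\|_a\le\eta.
$$

We use induction on $|V|$, starting from $Z_\emptyset=1$. Invertibility of $Z_V$ follows from the claim for smaller sets. Separating in (15) the set that contains $t$ gives

$$
\pi_{V,t}=\sum_{C:\ t\in C\subset V\cup\{t\}}Z_V^{-1}Z_{V\setminus C}\,k_C. \tag{17}
$$

By telescoping, $Z_V^{-1}Z_{V\setminus C}$ is a product of $|C|-1$ factors $(1+\pi_{V',s})^{-1}$, with $s\in C$ and $|V'|<|V|$. Each has norm at most $(1-\eta)^{-1}\le e^h$. Now (16) proves the claim.

By (17), the components of $\pi_{V,t}$ lie on sets $A$ with $t\in A\subset V\cup\{t\}$. Since deletion of components is a homomorphism, the component on $A$ is the same for all $V\supset A\setminus\{t\}$. For $\max A=t=0$, let $r'_A$ be this component. Then $\|r'\|_a\le\eta$. Adding the sites of $\Lambda$ in increasing order gives the first factorization.

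The function $Z_\Lambda\mathbf 1$ has the form (15) with $k_C$ replaced by the function $k_C\mathbf 1$, and (16) still holds. Applying Step 2 to it gives $g$. Both steps preserve realness, and they form unions only of overlapping sets. This proves the last assertion. ∎

For $0\le\zeta<1$, let $\beta_t=(1+\zeta\sigma_t)/(1+\zeta)$ and $W=\prod_{t\in\Lambda}\beta_t$. Thus $W$ is the matrix of a BSC with crossover probability $\zeta/(1+\zeta)$, and $\beta_t^{-1}=(1-\zeta\sigma_t)/(1-\zeta)$.

**Proposition 9.** *Fix $h\in(0,1]$, $J>0$ and $\zeta_0\in[0,1)$, and put*

$$
M=e^{2J/h},\qquad \Gamma=\Big(\frac{1+M\zeta_0}{1-\zeta_0}\Big)^2,\qquad b=9h+\log\Gamma .
$$

*There are $\eta_0,C_0>0$, depending only on $h,J,\zeta_0$, with the following property. Let $\zeta\in[0,\zeta_0]$, let $\xi$ be a scalar gate with $\eta\triangleq\|\xi\|_b\le\eta_0$, and set*

$$
K_\Lambda(y,u)=\prod_{t\in\Lambda:\,u_t\ne y_t}\big(\zeta+\xi_t^\Lambda(y)\big).
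$$

*(a) Every $K_\Lambda$ is nonsingular, and the solution of $K_\Lambda^{\mathsf T}f_\Lambda=\mathbf 1$ is*

$$
f_\Lambda=(1+\zeta)^{-|\Lambda|}\prod_{t\in\Lambda}(1+g_t^\Lambda). \tag{18}
$$

*Here $g$ is a one-sided scalar gate with $\|g\|_{3h}\le C_0\eta\le1/2$. If $\xi$ has components only on intervals, so does $g$.*

*(b) Let $\xi$ be real, and let $\Phi$ be a real scalar gate with $\|\Phi\|_{4h}\le J$. Put $E=\sum_{t\in\Lambda}\Phi_t^\Lambda$. If $P$ is a positive multiple of $We^{E}$, then $f_\Lambda$ and $K_\Lambda^{-1}(P/f_\Lambda)$ are positive.*

*Proof.* All implied constants depend only on $h,J,\zeta_0$. We take $\eta_0$ small enough for the three applications of Lemma 8 and the Neumann series below.

(a) The matrix $K_\Lambda$ is the normal-ordered product of the factors $1+(\zeta+\xi^\Lambda_t)\sigma_t$. Extracting the constant-coefficient operators $\beta_t$ on the right gives

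$$
K_\Lambda=(1+\zeta)^{|\Lambda|}\,N\,W,
$$

where $N$ is the normal-ordered gate product with gate $\xi\sigma_0\beta_0^{-1}/(1+\zeta)$. This gate has $\|\cdot\|_b=O(\eta)$.

By Lemma 8, $N$ is an increasing gate product whose gate has $\|\cdot\|_{b-3h}=O(\eta)$. Invert each factor by its Neumann series. Then $N^{-1}$ is a decreasing gate product with a gate $r$ satisfying $\|r\|_{b-3h}=O(\eta)$.

Since $W$ is symmetric and $W\mathbf 1=\mathbf 1$, we have $f_\Lambda=(1+\zeta)^{-|\Lambda|}(N^{-1})^{\mathsf T}\mathbf 1$. The transpose is an increasing gate product, so a second application of Lemma 8 gives (18) with $\|g\|_{b-6h}=O(\eta)$. Note that $b-6h=3h+\log\Gamma$.

(b) Positivity of $f_\Lambda$ follows from (18). Define the gate $\tilde g$ by $1+\tilde g=(1+g)^{-1}$. Up to a positive constant,

$$
e^{-E}K_\Lambda^{-1}(P/f_\Lambda)=\Big[e^{-E}W^{-1}\,N^{-1}\prod_{t\in\Lambda}(1+\tilde g_t^\Lambda)\,We^{E}\Big]\mathbf 1, \tag{19}
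$$

where $e^{\pm E}$ act by multiplication. We conjugate each factor separately.

Conjugation by $W$ keeps a component on $A$ an operator on $A$, and multiplies its norm by at most $\Gamma^{|A|}$. The gates $r$ and $\tilde g$ thus become gates with $\|\cdot\|_{3h}=O(\eta)$.

Conjugation by $e^E$ sends $\tau_S\sigma_S$ to $e^{E(\sigma_Sy)-E(y)}\tau_S\sigma_S$. Only the components of the $\Phi_t$ that meet $S$ contribute to the exponent. So the exponent is the evaluation at $\Lambda$ of a scalar expansion, independent of $\Lambda$, with

$$
\|\cdot\|_{3h}\le2|S|\sum_A|A|e^{3h|A|}\|\Phi_A\|\le2J|S|/h .
$$

Its exponential has norm at most $M^{|S|}$, which is the weight that our norm assigns to $\sigma_S$. After both conjugations, the two gates therefore have $\|\cdot\|_{3h}=O(\eta)$ in the norm with $M$ replaced by $1$.

Apply Lemma 8 in that norm, with $a=0$. The right side of (19) becomes $\prod_t(1+(g'_t)^\Lambda)$, where $g'$ is a real scalar gate with $\|g'\|_0=O(\eta)<1$. Every factor is positive. ∎

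## APPENDIX B: PROOFS FOR THEOREM 3 AND COROLLARY 4

**Forgetting.** There are $C$ and $\vartheta\in(0,1)$ with the following property. Given any finite set of observations, changing or deleting the one at site $s\ne t$ changes the conditional mean of $X_t$ by at most $C\vartheta^{|t-s|}$.

To see this, condition on the other observations. Then $X$ is still a Markov chain of the same order $m$, in either direction. Flipping one $X_j$ changes the joint probability by a bounded factor, so the transition probabilities are at least some $c>0$. Two copies of the chain can therefore be coupled with probability at least $c^m$ in every $m$ steps. The observation at $s$ only reweights $X_s$, and the property follows. In particular, $w_t^I$ converges uniformly to a continuous function $w_t$.

**The gates.** For a family $\psi_I$ indexed by intervals, with $\psi_\emptyset=0$, put

$$
\partial\psi_{[i,j]}=\psi_{[i,j]}-\psi_{[i+1,j]}-\psi_{[i,j-1]}+\psi_{[i+1,j-1]}.
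$$

Then $\sum_{I\subset\Lambda}\partial\psi_I=\psi_\Lambda$ for every interval $\Lambda$.

Let $\xi_I=\partial\psi_I$ with $\psi_I=(e^{-\lambda w_0^I}-\zeta)\mathbf 1\{0\in I\}$. With this gate, the matrix $K_{[1,n]}$ of Proposition 9 is exactly (3). For $I\ne\{0\}$, pair the four terms so that each pair differs by the endpoint farther from $0$. For $\operatorname{Re}\lambda\ge0$ this gives

$$
\|\xi_I\|\le2C|\lambda|e^{-\mu\operatorname{Re}\lambda}\,\vartheta^{(|I|-1)/2}. \tag{20}
$$

For $I=[i,0]$, let $\Phi_I=\partial\log P(y_I)$. Then $\sum_{t\in\Lambda}\Phi_t^\Lambda=\log P(y_\Lambda)$ for intervals $\Lambda$. For $i<0$,

$$
\Phi_I=\log P(y_0\mid y_{[i,-1]})-\log P(y_0\mid y_{[i+1,-1]}).
$$

Both probabilities are at least $p$, so $\|\Phi_I\|=O(\vartheta^{|I|})$.

Take $\zeta=\zeta_0=0$ and $h\le1$ with $e^{9h}\vartheta^{1/2}<1$. Then $J=\|\Phi\|_{4h}$ is finite, $b=9h$, and $\eta=\|\xi\|_b=O(\lambda e^{-\lambda\mu})$ for $\lambda\ge1$. Choose $\lambda_0$ so that $\eta<\eta_0$ for all $\lambda>\lambda_0$. By Proposition 9, every block is regular there.

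**Convergence and analyticity.** We keep $\zeta$ in the notation for use in Appendix C. Since $g$ is one-sided, (18) gives

$$
(1+\zeta)f_n/f_{n-1}=1+g_n^{[1,n]}.
$$

The components of $g$ lie on intervals and $\|g\|_{3h}\le1/2$. By stationarity, $G_n-G_{n-1}$ is therefore within $e^{-3hn}$ of

$$
G=\log(1+\zeta)-\mathbb E\log\Big(1+\sum_Ig_I(Y)\Big). \tag{21}
$$

With $\zeta$ held fixed, (20) and dominated convergence show that $\|\xi\|_b<\eta_0$ persists in a complex neighborhood of each real $\lambda>\lambda_0$. There $(1+\zeta)f_n/f_{n-1}$ is holomorphic and within $1/2$ of $1$, and the convergence is uniform. Hence $G$ is analytic.

**The series.** Let $\zeta=0$ and replace $\xi$ by $s\xi$, with $s$ complex and $|s|<\eta_0/\eta$. The functions $G_n/n$ are then holomorphic in $s$, bounded by $\log2$, and uniformly convergent. By Cauchy's estimate, the Taylor coefficients $c_k$ of the limit satisfy $|c_k|\le(\eta/\eta_0)^k$. They are the limits of the coefficients of $G_n/n$.

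With the weights of the block $[1,n]$, the first equation in (4) reads

$$
\sum_Ss^{|S|}f_n(\sigma_Su)\prod_{t\in S}z_t(\sigma_Su)=1.
$$

Solve this order by order. The coefficient of $s$ in $-\log f_n(u)$ is $\sum_tz_t(\sigma_tu)$, and the coefficient of $s^2$ is

$$
\sum_t\big[\tfrac12z_t(\sigma_tu)^2-z_t(u)z_t(\sigma_tu)\big]
+\sum_{j<t}\big(z_j(\sigma_j\sigma_tu)-z_j(\sigma_ju)\big)\big(z_t(\sigma_j\sigma_tu)-z_t(\sigma_tu)\big).
$$

Take expectations, divide by $n$, and use forgetting to pass to the limit. This gives the stated $c_1$ and $c_2$.

**Small distortion.** The function $w_0$ is a limit of the $w_0^I$, and each $w_0^I$ is a conditional average of $w_0$. So $\min w_0=\mu$. Since $w_0$ is continuous and $Y$ has full support, $c_1=e^{-\lambda\mu+o(\lambda)}$. The other terms sum to $O(\lambda^2e^{-2\lambda\mu})$, so

$$
G(\lambda)=e^{-\lambda\mu+o(\lambda)}.
$$

This completes the facts used in Theorem 3.

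By that theorem, $H(Y)-R_{X|Y}(p+x)=\min_{\lambda>\lambda_0}[G(\lambda)+\lambda x]$ for small $x$. Fix $\tau\in(0,1)$ and put $\lambda_\pm=(1\pm\tau)\mu^{-1}\log(1/x)$. The value at $\lambda_+$ is $\lambda_+x+o(x)$. For $\lambda\ge\lambda_-$ the value is at least $\lambda_-x$. For $\lambda<\lambda_-$ it is at least $G(\lambda_-)=x^{1-\tau+o(1)}$, since $G$ decreases. Letting $\tau\to0$ proves (12). ∎

## APPENDIX C: PROOF OF THEOREM 5

Put $\rho_0=1-2p_0$. Choose $0<\delta_1<\delta_2<D_c(q_0)$ with $p_0+\rho_0\delta_1>D_1$, and set

$$
\zeta_0=\frac{\delta_2}{1-\delta_2},\qquad \kappa_0=\frac1{1-2\delta_2},\qquad\lambda_0=\frac1\rho\log\frac1{\zeta_0}.
$$

For $\lambda>\lambda_0$ we apply Proposition 9 with $\zeta=e^{-\lambda\rho}$. All constants below are uniform in $\lambda$ and in $(q,p)$ near $(q_0,p_0)$.

**The gate $\Phi$.** Let $\kappa=\rho(1+\zeta)/(1-\zeta)\le\kappa_0$. Then

$$
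(W^{-1}P_{Y^n})(u)=\mathbb E\prod_t\frac{1+\kappa u_tX_t}2=\prod_t\frac{1+\kappa u_tm_t}2, \tag{22}
$$

where $m_1=0$ and $m_t$ follows (7) along $u$. We show that the factors stay bounded away from $0$ and that (7) is a contraction.

If $\kappa<1$, then $|m_t|\le\theta$, and (7) is $\theta$-Lipschitz in the coordinate $\operatorname{artanh}m$. If $\kappa=1$, it does not depend on $m$.

Now let $1<\kappa\le\kappa_0$. The inequality $\delta_2<D_c(q)$ says that $(1+\theta)^2>4\theta\kappa_0^2$. So $\kappa_0m^2-(1+\theta)m+\theta\kappa_0$ has distinct real roots, and the smaller root $\bar m$ satisfies $0\le\bar m\le\sqrt\theta<1/\kappa_0$. Put

$$
\chi(m)=\theta\,\frac{\kappa_0-m}{1-\kappa_0m}.
$$

The difference $\chi(m)-m$ is that quadratic divided by $1-\kappa_0m$. Hence $\chi(\bar m)=\bar m$ and $\chi'(\bar m)<1$. On $[-\bar m,\bar m]$, the map (7) is bounded in absolute value by $\chi(\bar m)$. Its derivative is bounded in absolute value by $\theta(\kappa_0^2-1)/(1-\kappa_0\bar m)^2=\chi'(\bar m)$. So it contracts this interval into itself.

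In all cases, define $\Phi$ as in Appendix B from the logarithm of (22). Its components decay geometrically, uniformly in the parameters. This fixes $h$ and $J$, and hence $b$ and $\eta_0$.

**The gate $\xi$.** Let $\gamma=\theta(1-\rho^2)/(1-\theta)^2$, which tends to $0$ as $(q,p)\to(q_0,p_0)$. For $\kappa=\rho$, the map (7) is $\gamma$-Lipschitz on $[-\theta,\theta]$. Deleting an endpoint at distance $\ell$ from $t$ therefore changes $m_L$ or $m_R$ by at most $\theta\gamma^{\ell-1}$.

By (8), $w_t^I$ is $O(1-\rho^2)$-Lipschitz in $(m_L,m_R)\in[-\theta,\theta]^2$, and it equals $\rho$ at $(0,0)$. So $\mu\ge\rho-O(\gamma)$, and (20) holds with $\vartheta=\gamma$. Also $\xi_{\{0\}}=0$ and $\lambda e^{-\lambda\mu}\le1/\mu$. It follows that $\|\xi\|_b\to0$, uniformly in $\lambda>\lambda_0$.

Thus, near $(q_0,p_0)$, Proposition 9 and the argument leading to (21) prove Theorem 3 with this $\lambda_0$. By (21), $G(\lambda)-\log(1+e^{-\lambda\rho})\to0$ uniformly. By convexity, at $\lambda'=\rho_0^{-1}\log((1-\delta_1)/\delta_1)$ we get $G'(\lambda')\to-\rho_0\delta_1$. Therefore $D_0\ge p-G'(\lambda')>D_1$ near $(q_0,p_0)$. ∎

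## APPENDIX D: PROOF OF THEOREM 6

Take $h=1$ and $\zeta=\zeta_0=0$, so $b=9$. Write the law of $X_\Lambda$ as a multiple of $e^{E}$, where $E=\sum_t(\Phi^X_t)^\Lambda$ and the gate $\Phi^X$ has finitely many nonzero components. The law of $Y_\Lambda$ is then a multiple of $\prod_t(1+p(\sigma_t-1))\,e^E$.

Conjugating the gate $p(\sigma_0-1)$ by $e^E$, as in Proposition 9(b), gives a gate with $\|\cdot\|_{13}=O(p)$. By Lemma 8, for small $p$,

$$
P_{Y_\Lambda}\propto e^E\prod_t(1+g_t^\Lambda),\qquad\|g\|_{10}=O(p).
$$

So $P_{Y_\Lambda}$ has the form required in Proposition 9(b), with $\Phi=\Phi^X+\log(1+g)$. Moreover, $\|\Phi\|_{10}\le J$ for a constant $J$ independent of small $p$. (That weak noise preserves the Gibbs property is known; see [18].)

Inverting the channel at the single site $t$, as in [19], gives

$$
w_t^\Lambda(y)=\frac1{2\rho}\Big[1+\rho^2-(1-\rho^2)\frac{P_{Y_\Lambda}(\sigma_ty)}{P_{Y_\Lambda}(y)}\Big].
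$$

The ratio is the evaluation of a scalar expansion with $\|\cdot\|_9\le e^{2J}$, whose nonempty components lie on sets containing $t$. For $p\le p_0$, the weight $w_t^\Lambda$ is therefore the evaluation of an expansion $w_t$ with $\|w_t-1\|_9\le1/2$.

Let $\xi=\exp(-\lambda w_0)$, with its component on $\emptyset$ moved to $\{0\}$. Then $\|\xi\|_9\le e^{9-\lambda/2}$. Proposition 9 gives regularity for all $\lambda\ge\lambda_1$, where $\lambda_1>0$ is chosen with $e^{9-\lambda_1/2}<\eta_0$.

It remains to bound the range of distortions. We have $1/2\le w_t^\Lambda\le1$. Proposition 9 also applies to the constant weights $w=1$, whose matrix is entrywise no larger than $K_\Lambda$. In the other direction, the constant $f=(1+e^{-\lambda/2})^{-|\Lambda|}$ satisfies $K_\Lambda^{\mathsf T}f\le\mathbf 1$. By Lemma 1,

$$
\log(1+e^{-\lambda})\le G_\Lambda(\lambda)/|\Lambda|\le\log(1+e^{-\lambda/2}).
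$$

Convexity between $\lambda_1$ and $4\lambda_1$ now gives

$$
-\frac{G_\Lambda'(\lambda_1)}{|\Lambda|}\ge x_0\triangleq\frac{\log(1+e^{-\lambda_1})-\log(1+e^{-2\lambda_1})}{3\lambda_1}>0.
$$

For $p<D\le p+x_0$, the concave function $F_\Lambda(\lambda)/|\Lambda|-\lambda D$ thus attains its maximum on $[\lambda_1,\infty)$. The theorem follows from (5). ∎

## APPENDIX E: PROOF OF THEOREM 7

For $\Delta=0$, take $U^n=Y^n$. If $R_{Y^n}(\Delta)=0$, some constant word $u$ has $\mathbb Ed(Y^n,u)\le n\Delta$. Since $\mathbb Ed(Y^n,u)/n=p\star(\mathbb Ed(X^n,u)/n)$ and $\Delta\le1/2$, we get $\mathbb Ed(X^n,u)/n\le\Delta\le p\star\Delta$.

In the remaining case, an optimal test channel for $Y^n$ has the form in Lemma 1, for Hamming distortion and some $\lambda\in(0,\infty)$. Put $c=\tanh(\lambda/2)$ and

$$
S(y)=\sum_uQ(u)\prod_t(1+cu_ty_t).
$$

For each $t$, write $S(y)=S_t(1+cv_ty_t)$, where $S_t>0$ and $v_t\in[-1,1]$ do not depend on $y_t$. Then

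$$
\mathbb E[U_t\mid Y^n]=\frac{v_t+cY_t}{1+cv_tY_t}=a_t+b_tY_t,\qquad a_t=\frac{(1-c^2)v_t}{1-c^2v_t^2},
$$

where $b_t$ also does not depend on $Y_t$. The noise $Z_t$ is independent of $X^n$ and of the other observations. Hence $\mathbb E[a_tY_t]=\rho\,\mathbb E[a_tX_t]$ and $\mathbb E[b_tY_tX_t]=\rho\,\mathbb Eb_t$. With $s_t=cv_tY_t$, this gives

$$
\mathbb E[X_tU_t]-\rho\,\mathbb E[Y_tU_t]=\frac{1-\rho^2}{\rho}\cdot\frac{1-c^2}{c}\ \mathbb E\frac{s_t}{1-s_t^2}. \tag{23}
$$

The optimality condition in Lemma 1 says that, for every $u$,

$$
\mathbb E\,\frac{\prod_j(1+cu_jY_j)}{S(Y^n)}\le1. \tag{24}
$$

Apply (24) at $\sigma_tu$ and average over $u\sim Q$. This gives $\mathbb E[(1-s_t)/(1+s_t)]\le1$, or equivalently

$$
\mathbb E\frac{s_t}{1-s_t^2}\ge\mathbb E\frac{s_t^2}{1-s_t^2}\ge0.
$$

So (23) is nonnegative. Summing over $t$ yields $\mathbb Ed(X^n,U^n)\le n(p\star\Delta)$, which proves (13).

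If this distortion bound is strict, time-sharing with a constant word lowers the rate, so (13) is strict. Otherwise every $v_t$ vanishes identically, because $Y^n$ has full support. Then $S$ is constant, so $Q$ is uniform and (24) is an equality for all $u$. The matrix $\prod_j(1+cu_jy_j)$ is invertible, so $Y^n$ is uniform, and hence so is $X^n$.

Conversely, let $X^n$ be uniform. Then every weight $w_t^{[1,n]}$ equals $\rho$, so $\mathbb Ed(X^n,U^n)=np+\rho\,\mathbb Ed(Y^n,U^n)$ for every test channel. Equality holds in (13). ∎
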